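\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\bcirc}{\mathtt{bcirc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The sharp sampling threshold of the minimax $p$-th order concave penalty in low-rank tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concave singular value penalties are used in low-rank tensor completion (LRTC) because they appear to need fewer observations than the tensor nuclear norm (TNN). The minimax $p$-th order concave penalty (MPCP) was recently reported to improve further on the minimax concave penalty (MCP). In this paper, the number of random entries that these penalties need is determined, including the leading constant, for tensors with large frontal slices, fixed tubal rank and fixed tube length. Above an explicit threshold, the true tensor is the unique global minimizer of the non-convex model. Below it, the true tensor is not even a strict local minimizer. The threshold is governed by leverage scores in which each singular direction is weighted by the slope of the penalty. For a $J\times J\times J_3$ tensor with random singular vectors it equals $(1+w^2+w\sqrt{1+w^2})J\log J$ entries, where $w$ is the slope at the smallest non-zero singular value. Thus nuclear norm minimization needs $(2+\sqrt2)J\log J$ entries, while the MPCP threshold decreases to the information-theoretic limit $J\log J$ as $p\to0$. For coherent tensors, the saving over TNN can be a factor $J^{1-o(1)}$. The results cover general concave penalties and include matrix completion.
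\end{abstract}

\section{Introduction}
The LRTC problem is to recover a multidimensional array from a small part of its entries. A standard approach measures complexity through the tensor singular value decomposition (t-SVD) \cite{KM} and minimizes the TNN, which is the normalized sum of the singular values of the Fourier-domain frontal slices \cite{ZA}. Since TNN charges all singular values at the same rate, it is often replaced by a concave penalty such as MCP \cite{MCP}. Zhang and Zheng \cite{ZZ} introduced the MPCP function, whose slope at $x>0$ is $(1-x^p/\tau)_+$, and applied it to the unfoldings that define the N-tubal rank \cite{Zheng}. In their experiments MPCP outperforms both TNN and MCP, and its accuracy improves as $p$ decreases. Their analysis concerns the convergence of an algorithm. It leaves open when the minimizer is the true tensor, and how many entries a change of penalty saves.

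For the nuclear norm, the order of the sample complexity is well understood. After the work in \cite{CR,CT,Chen} and its t-SVD counterpart \cite{ZA}, order-optimal bounds for matrices were obtained recently; see \cite{Yan} and also \cite{Hariri,OSN}. Bounds up to a constant factor do not locate the transition. Exact transitions are known for nuclear norm minimization from Gaussian measurements \cite{ALMT,DGM}, where non-convex shrinkage has been observed to do better \cite{RG}. For entry sampling, the sharp threshold is known for the identifiability of generic low-rank matrices and tensors \cite{HT}, which involves no penalty. Guarantees for concave penalties include statistical error bounds \cite{Gui} and local convergence \cite{KV}. Coherent matrices have been handled by changing the sampling or weighting the rows \cite{CBSW}, and by specially designed algorithms \cite{Kelner}. We are not aware of a published sharp threshold for penalized completion at fixed rank, even for the nuclear norm in the random orthogonal model of \cite{CR}. The contributions of this paper are the following.

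First, a threshold $s_*$ is defined from the singular vectors of the tensor and the slopes of the penalty. At sampling rate $(1+\epsilon)s_*$ the true tensor is proved to be the unique global minimizer, and at rate $(1-\epsilon)s_*$ it is proved not to be a strict local minimizer (Theorem \ref{main}). No bound on the rank, size or coherence of the competing tensors is imposed.

Second, the threshold is evaluated for random singular vectors (Theorem \ref{haar}). The constant is $2+\sqrt2$ for TNN. If the level $\tau^{1/p}$ at which the penalty becomes flat is held fixed above the smallest singular value, the MPCP constant is strictly increasing in $p$ and tends to the optimal value $1$ as $p\to0$.

Third, for coherent tensors the threshold is shown to be the largest slope-weighted leverage score (Theorem \ref{coh}). This yields tensors for which TNN needs $J^{2-o(1)}$ entries and MPCP needs $(1+o(1))J\log J$.

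The results concern the model with one t-SVD orientation, that is, the model of \cite{ZZ} with all weight on the first unfolding. They describe its minimizers, and make no claim about a particular solver. The proof uses a reweighting lemma of Cohen et al.\ \cite{Cohen}, and uses the spectral gap of the sampling pattern as in \cite{BJ}. Building a dual witness from private neighbors in an expander goes back to Feldman et al.\ \cite{Feldman}. Controlling most rows and columns before repairing the rest is in the spirit of \cite{Kelner}.

Section 2 collects notation and known lemmas. Section 3 defines the threshold. Section 4 states the model and the main theorem, which is proved in Section 5. Section 6 evaluates the threshold and compares penalties, and Section 7 concludes.

\section{Preliminaries}
Tensors are written as calligraphic letters. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. The entrywise product is $\circ$. An event holds with high probability (w.h.p.) if its probability tends to $1$.

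\begin{definition}[Block circulant matrix \cite{KM}]
Let $\mathcal B\in\R^{J_1\times J_2\times J_3}$, $n_1=J_1J_3$ and $n_2=J_2J_3$. The matrix $\bcirc(\mathcal B)\in\R^{n_1\times n_2}$ has as its $(k,l)$ block the frontal slice of $\mathcal B$ with index $k-l+1$ modulo $J_3$.
\end{definition}
The singular values of $\bcirc(\mathcal B)$ are those of all frontal slices of $\mathtt{fft}(\mathcal B,[\,],3)$ taken together. Each row of $\bcirc(\mathcal B)$ lists the entries of one horizontal slice, each exactly once. Each column does the same for a lateral slice. The case $J_3=1$ is the matrix case.

\begin{definition}[Concave penalty]
A penalty is a concave, non-decreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi'(0^+)=1$. For a matrix $X$, put $\Psi(X)=\sum_k\psi(\sigma_k(X))$.
\end{definition}
Multiplying $X$ on either side by a contraction does not increase $\Psi(X)$.

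\begin{definition}[MPCP function \cite{ZZ}]
Let $\tau>0$, $0<p\leqslant1$ and $a=\tau^{1/p}$. The MPCP function is
\[
\psi_{\tau,p}(x)=x-\frac{x^{1+p}}{(1+p)\tau}\quad(0\leqslant x\leqslant a),\qquad
\psi_{\tau,p}(x)=\frac{pa}{1+p}\quad(x>a).
\]
We call $a$ the protection level. The case $p=1$ is MCP.
\end{definition}
The quantity $\Psi(\bcirc(\mathcal B))/J_3$ is the tensor $p$-th order $\tau$ norm of \cite{ZZ} when $\psi=\psi_{\tau,p}$, and it is the TNN when $\psi(x)=x$.

\begin{lemma}[Schur's bound]\label{schur}
$\|E\circ(PQ^T)\|\leqslant\|E\|\,\|P\|_{2,\infty}\|Q\|_{2,\infty}$.
\end{lemma}
\begin{proof}
Let $P_k,Q_k$ be the columns of $P,Q$. For unit vectors $x,y$, the bilinear form on the left is $\sum_k(x\circ P_k)^TE(y\circ Q_k)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The leverage scores of a matrix are the diagonal entries of the orthogonal projector onto its column space.
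\begin{lemma}[\cite{Cohen}]\label{reweight}
Let $Z$ have rank $k$ and let $\alpha>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $k/\alpha$ of them different from $1$, such that all leverage scores of $DZ$ are at most $\alpha$.
\end{lemma}
\begin{proof}
Let $z_i$ be the rows of $Z$ and put $K=\delta I+\sum_ie^{-t_i}z_iz_i^T$ with $\delta>0$. Minimize the coercive function $\log\det K+\alpha\sum_it_i$ over $t\geqslant0$. At a minimizer, $e^{-t_i}z_i^TK^{-1}z_i\leqslant\alpha$, with equality when $t_i>0$. These numbers sum to at most $k$, so at most $k/\alpha$ of the $t_i$ are positive. Put $D_{ii}^2=e^{-t_i}$ and pass to a subsequential limit in $D_{ii}^2z_iz_i^T\preceq\alpha K$ as $\delta\to0$.
\end{proof}

\begin{lemma}[\cite{LR}, Theorem 5.2]\label{gap}
Let $A$ be a $J_1\times J_2$ matrix of independent Bernoulli$(s)$ entries, and let $J=J_1+J_2$. If $Js\geqslant c\log J$, then $\|A-\mathbb EA\|\leqslant C\sqrt{Js}$ w.h.p., where $C$ depends only on $c>0$.
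\end{lemma}

\section{Weighted leverage and the sampling threshold}
Consider a sequence of deterministic tensors $\mathcal M$ with $n=\max(n_1,n_2)\to\infty$, and a fixed penalty $\psi$. Let
\[
M=\bcirc(\mathcal M)=U\Sigma V^T,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\qquad\sigma_1\geqslant\dots\geqslant\sigma_r>0,
\]
be a real compact SVD, and let $u_i,v_j\in\R^r$ be the rows of $U,V$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $J_3$ and $\Sigma$ are fixed, and $J_1/J_2$ is bounded away from $0$ and $\infty$. Near each $\sigma_k$, the function $\psi$ has a Lipschitz derivative. If $\psi'(\sigma_k)=0$, then $\psi$ is constant near $\sigma_k$.
\item[(A2)] The empirical laws of the vectors $\sqrt{n_1}u_i$ and $\sqrt{n_2}v_j$ converge weakly to laws $\nu_U$ and $\nu_V$. Each limit has second moment matrix $I_r$ and gives mass zero to every proper linear subspace.
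\end{itemize}
For MPCP, the condition on $\psi$ says only that $\sigma_k\neq a$. Rescaling $\mathcal M$ and $a$ together leaves the problem unchanged, so it is the ratios $\sigma_k/a$ that are held fixed. The empirical second moments in (A2) equal $I_r$, so (A2) gives uniform integrability:
\begin{equation}\label{ui}
\text{any $o(n)$ rows of $U$ or of $V$ have total squared norm $o(1)$.}
\end{equation}
The largest leverage score may still tend to zero arbitrarily slowly.

\begin{definition}[Weighted leverage]
Put $W=\operatorname{diag}(\psi'(\sigma_1),\dots,\psi'(\sigma_r))$. A \emph{line} $\ell$ is a row or a column of $M$, and $n_\ell$ is its length. Write $u_\ell=u_i$ if $\ell$ is row $i$, and $u_\ell=v_j$ if $\ell$ is column $j$. Define
\[
x_\ell=Wu_\ell,\qquad\mu_\psi=\max_\ell\|x_\ell\|^2,\qquad\mu=\max_\ell\|u_\ell\|^2 .
\]
\end{definition}

\begin{definition}[Rate function]
For $\nu\in\{\nu_U,\nu_V\}$, a unit vector $\theta$ and $z\in\R^r$, put
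\[
\varphi_\theta(t)=\int\big(1-e^{-t\ip\theta b^2}\big)\,d\nu(b),\quad
h_\theta(z)=\sup_{t\geqslant0}\big[\varphi_\theta(t)-t\ip\theta z^2\big],\quad
H_\nu(z)=\inf_{\|\theta\|=1}h_\theta(z).
\]
Write $H_\ell=H_{\nu_V}$ if $\ell$ is a row, and $H_\ell=H_{\nu_U}$ if $\ell$ is a column.
\end{definition}

\begin{definition}[Sampling threshold]
Put $s_0=\log n/\min(n_1,n_2)$ and
\begin{equation}\label{sstar}
\Phi(s)=\sum_\ell\exp\big(-n_\ell\,s\,H_\ell(x_\ell/\sqrt s)\big),\qquad s_*=\inf\{s>0:\Phi(s)\leqslant1\}.
\end{equation}
\end{definition}

\begin{theorem}\label{prop}
The following properties hold.

\noindent\textbf{1.} The functions $h_\theta(z)$ and $H_\nu(z)$ are continuous, $0\leqslant H_\nu\leqslant1=H_\nu(0)$, and $H_\nu(z)>0$ if and only if $\|z\|<1$. Restricting the supremum in $h_\theta(z)$ to $t\leqslant t_0$ causes an error that tends to zero, uniformly in $(\theta,z)$, as $t_0\to\infty$.

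\noindent\textbf{2.} If $\nu$ is standard Gaussian, then $H_\nu(z)=1-\frac32\|z\|^{2/3}+\frac12\|z\|^2$ for $\|z\|\leqslant1$.

\noindent\textbf{3.} $\Phi$ is non-increasing, and $\max(s_0,\mu_\psi)\leqslant s_*=O(\max(s_0,\mu_\psi))=o(1)$.

\noindent\textbf{4.} If $\mu_\psi/s_0\to0$, then $s_*\sim s_0$. If $\mu_\psi/s_0\to\infty$, then $s_*\sim\mu_\psi$.
\end{theorem}
\begin{proof}
\textbf{1.} The function $\varphi_\theta$ is concave and vanishes at $0$, and its derivative decreases continuously from $1$ to $0$. Hence $h_\theta(z)>0$ exactly when $\ip\theta z^2<1$. Since $\nu(\theta^\perp)=0$, we have $\varphi_\theta(t)\uparrow1$, uniformly in $\theta$ by Dini's theorem. Restricting to $t\leqslant t_0$ loses at most $1-\varphi_\theta(t_0)$, which also proves continuity.

\noindent\textbf{2.} Here $\varphi_\theta(t)=1-(1+2t)^{-1/2}$. The best $\theta$ is parallel to $z$, and the best $t$ satisfies $(1+2t)^{-3/2}=\|z\|^2$.

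\noindent\textbf{3.} The quantity $sH_\nu(x/\sqrt s)=\inf_\theta\sup_t[s\varphi_\theta(t)-t\ip\theta x^2]$ is non-decreasing in $s$. If $s<s_0$, then $\Phi(s)>1$ because $H_\ell\leqslant1$. If $s<\mu_\psi$, then $\Phi(s)>1$ because one of its terms equals $1$. If $s=C\max(s_0,\mu_\psi)$ with $C$ large, then every $H_\ell(x_\ell/\sqrt s)\geqslant1/2$, so $\Phi(s)\leqslant2n^{1-C/2}$. Finally, $\mu_\psi\leqslant\mu\to0$ by \eqref{ui}.

\noindent\textbf{4.} In the first case, all the values $H_\ell(x_\ell/\sqrt s)$ tend to $1$ at $s=(1+\epsilon)s_0$. In the second, they are bounded away from $0$ at $s=(1+\epsilon)\mu_\psi$. In both cases $\Phi(s)\to0$.
\end{proof}

\section{MPCP-based model and its phase transition}
Let each entry of $\mathcal M$ be observed independently with probability $s$. Let $\Omega$ be the observed set, and let $\PO$ keep the entries in $\Omega$ and erase the others. The completion model is
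\begin{equation}\label{model}
\min_{\mathcal B}\ \Psi(\bcirc(\mathcal B))\quad s.t.\quad\PO(\mathcal B)=\PO(\mathcal M).
\end{equation}
For $\psi=\psi_{\tau,p}$ it minimizes the tensor $p$-th order $\tau$ norm, and $W_{kk}=(1-(\sigma_k/a)^p)_+$. The recovery statement uses one more assumption.
\begin{itemize}
\item[(A3)] Either $W=0$, or $n\mu=o\big((ns_*)^2\big)$.
\end{itemize}
By Theorem \ref{prop}, this is automatic if $W$ is invertible or if $n\mu=o(\log^2n)$. It is a restriction only when some, but not all, singular values lie in the flat part of $\psi$. Remark \ref{need} shows that it cannot be omitted in that case.

\begin{theorem}[Sharp threshold]\label{main}
Assume (A1) and (A2), and fix $\epsilon\in(0,1)$.

\noindent\textbf{1.} If $s\leqslant(1-\epsilon)s_*$, then w.h.p.\ $\mathcal M$ is not a strict local minimizer of \eqref{model}.

\noindent\textbf{2.} If $s\geqslant(1+\epsilon)s_*$ and (A3) holds, then w.h.p.\ $\mathcal M$ is the unique global minimizer of \eqref{model}.
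\end{theorem}

\section{Recovery analysis}
Observing more entries shrinks the feasible set, so it suffices to treat $s=(1\pm\epsilon)s_*$. Put $d=ns$. Then $s\to0$ and $d\geqslant(1-\epsilon)\log n$.

From now on, $\Omega$ also denotes the corresponding set of positions in $M$. A row and a column are \emph{neighbors} if they meet in $\Omega$, and $N(\ell)$ is the set of neighbors of $\ell$. For a set $P$ of lines, put
\[
G(P)=\sum_{\ell\in P}u_\ell u_\ell^T .
\]
Arguments written for rows apply to columns by symmetry.

\subsection{Failure below the threshold}
\begin{lemma}\label{nec}
If $\mathcal M$ is a local minimizer of \eqref{model}, then there is a matrix $Y$ supported on $\Omega$ with
\begin{equation}\label{cert}
\|Y\|\leqslant1,\qquad YV=UW,\qquad Y^TU=VW.
\end{equation}
Consequently, every line satisfies
\begin{equation}\label{line}
G(N(\ell))\succeq x_\ell x_\ell^T .
\end{equation}
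\end{lemma}
\begin{proof}
The function $|x|-\psi(|x|)$ is even and convex. Therefore $\|X\|_*-\Psi(X)$ is convex, and $U(I-W)V^T$ is a subgradient of it at $M$ \cite{Lewis}. Thus, up to an additive constant,
\[
X\mapsto\|X\|_*-\ip{U(I-W)V^T}{X}
\]
is a convex majorant of $\Psi$ that touches it at $M$. It follows that $M$ minimizes this majorant among feasible block circulant matrices. The majorant and the constraint are invariant under the simultaneous cyclic shift of block rows and block columns. By averaging over shifts, $M$ minimizes the majorant among all feasible matrices.

The optimality condition gives $Y=UWV^T+Z$ supported on $\Omega$, with $U^TZ=0$, $ZV=0$ and $\|Z\|\leqslant1$. This proves \eqref{cert}. The $i$-th row $y_i$ of $Y$ is supported on $N(i)$ and has norm at most $1$. Hence $\ip\theta{x_i}^2=\ip{y_i}{V\theta}^2\leqslant\theta^TG(N(i))\theta$ for every $\theta$.
\end{proof}

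\begin{proof}[Proof of Theorem \ref{main}, part 1]
By passing to subsequences, the cases below may be treated separately.

Suppose that $s_*\leqslant(1+\epsilon)s_0$, and say $n_1\geqslant n_2$. Then $s\leqslant(1-\epsilon^2)s_0$. Each horizontal slice is entirely unobserved with probability at least $n^{-1+\epsilon^2-o(1)}$, independently of the others. By (A2), all but $o(n)$ of these slices are non-zero. So w.h.p.\ some non-zero slice is unobserved. Multiplying it by a number slightly less than $1$ preserves feasibility and does not increase $\Psi$.

Suppose next that $s_*>(1+\epsilon)s_0$. We show that \eqref{line} fails w.h.p. Put
\[
s'=(1-\epsilon/3)s_*,\qquad\beta=s/s'<1,\qquad z_\ell=x_\ell/\sqrt{s'} .
\]
For any given line, $G(N(\ell))/s\to I_r$ in probability, by truncation and \eqref{ui}. So a line with $\|z_\ell\|^2\geqslant(1+\beta)/2$ violates \eqref{line} w.h.p., and we may assume there is none. We have $\Phi(s')>1$ and $s'\geqslant(1+\epsilon/3)s_0$. As $H_\ell$ is continuous and $H_\ell(0)=1$, the lines with $\|z_\ell\|^2<\zeta$ contribute $o(1)$ to $\Phi(s')$ if $\zeta>0$ is small. The remaining lines satisfy
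\begin{equation}\label{annulus}
\zeta\leqslant\|z_\ell\|^2\leqslant(1+\beta)/2
\end{equation}
and contribute at least $1-o(1)$. We claim that, uniformly over these lines,
\begin{equation}\label{cramer}
\PP\big(\ell\text{ violates \eqref{line}}\big)\geqslant\exp\big(-n_\ell s\,(H_\ell(z_\ell)+o(1))\big).
\end{equation}

By compactness it suffices to consider rows $i$ with $z_i\to z$. Choose $\theta$ with $h_\theta(z)=H_{\nu_V}(z)$ and $y=\ip\theta z^2\in(0,1)$. This is possible because $h_\theta(z)$ takes its largest possible value $1$ when $y=0$. Choose $t>0$ with $\varphi_\theta'(t)=y$, so that $h_\theta(z)=\varphi_\theta(t)-ty$. Put $q_j=n_2\ip\theta{v_j}^2$ and $\xi=\theta^TG(N(i))\theta/s$. Then
\[
\mathbb Ee^{-tn_2s\xi}=\prod_j\big(1-s+se^{-tq_j}\big)=\exp\big(-n_2s(\varphi_\theta(t)+o(1))\big).
\]
Tilt the law by $e^{-tn_2s\xi}$. The columns remain independent, and column $j$ is now observed with probability $(1+o(1))se^{-tq_j}$. Under the tilted law, $\xi$ has mean $y+o(1)$ and variance $O(1/d)$. Changing measure back gives, for each fixed $\delta>0$,
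\[
\PP(|\xi-y|\leqslant\delta)\geqslant\exp\big(-n_2s(\varphi_\theta(t)-ty+t\delta+o(1))\big).
\]
Since $\ip\theta{x_i}^2/s\to y/\beta>y$, this event violates \eqref{line} when $\delta$ is small. Letting $\delta\to0$ proves \eqref{cramer}.

The function $H_\ell$ is bounded away from zero on \eqref{annulus}. So the right side of \eqref{cramer} exceeds the corresponding term of $\Phi(s')$ by a factor $e^{cd}$ with $c>0$, and the violation probabilities have sum tending to infinity. The lines fall into $2J_3$ block rows and block columns, and within each of these the neighborhoods are independent. In one of them the sum tends to infinity, so a violation occurs w.h.p.
\end{proof}

\subsection{The sampling pattern above the threshold}
Now let $s=(1+\epsilon)s_*$. Then $d\geqslant\log n$, and $\|x_\ell\|\leqslant\sqrt s$ for all $\ell$. Given a constant $T$, call $\ell$ \emph{light} if $n\|u_\ell\|^2\leqslant T$, and \emph{heavy} otherwise. Let $N_T(\ell)$ be the set of light neighbors of $\ell$.

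\begin{lemma}\label{graph}
There are constants $C,T,\kappa,\eta>0$ such that, with $\gamma=\kappa/(4T)$, the following hold w.h.p.
\begin{itemize}
\item[(G1)] The indicator matrix of $\Omega$ satisfies $\|\mathbf 1_\Omega-s\mathbf 1\mathbf 1^T\|\leqslant C\sqrt d$, and $|N(\ell)|\leqslant Cd$ for all $\ell$.
\item[(G2)] $G(N_T(\ell))\succeq x_\ell x_\ell^T+\kappa sI_r$ for all $\ell$.
\item[(G3)] For every set $S$ of at most $\eta/s$ rows, there are pairwise disjoint sets $P_i\subseteq N(i)$, $i\in S$, with $|N(i)\setminus P_i|\leqslant\gamma d$. The same holds for columns.
\end{itemize}
\end{lemma}
\begin{proof}
(G1) The centered indicator matrix is a sum of $J_3$ Kronecker products of a permutation matrix with a centered frontal slice. Apply Lemma \ref{gap} to each slice, and Chernoff's bound to the degrees.

(G2) Put $s'=(1+\epsilon/2)s_*$, $\beta=s/s'>1$ and $z_i=x_i/\sqrt{s'}$. Then $\Phi(s')\leqslant1$ and $\|z_i\|\leqslant1$. Define $c>0$ by $4c=(\beta-1)\min\{H_{\nu_V}(z):\|z\|^2\leqslant1/\beta\}$. For every unit vector $\theta$,
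\[
\sup_{t\geqslant0}\big[\beta\varphi_\theta(t)-t\ip\theta{z_i}^2\big]=\beta h_\theta(z_i/\sqrt\beta)\geqslant H_{\nu_V}(z_i)+4c .
\]
Choose $t_0$ so that restricting to $t\leqslant t_0$ loses at most $c$. At most $rn/T$ columns are heavy. So by (A2), for large $T$ and $n$ a further loss of at most $c$ allows $\varphi_\theta(t)$ to be replaced by
\[
\frac1{n_2}\sum_{j\text{ light}}\big(1-e^{-tn_2\ip\theta{v_j}^2}\big).
\]
Choose $\kappa$ with $2\kappa\beta t_0\leqslant c$. Markov's inequality for $\exp(-tn_2\theta^TG(N_T(i))\theta)$ now gives
\[
\PP\big(\theta^TG(N_T(i))\theta\leqslant\ip\theta{x_i}^2+2\kappa s\big)\leqslant\exp\big(-n_2s'(H_{\nu_V}(z_i)+c)\big).
\]
Under (G1), $\|G(N_T(i))-x_ix_i^T\|\leqslant(CT+1)s$. It is therefore enough to test $\theta$ in a net of constant size. A union bound over the net and the rows gives failure probability $O(e^{-cn_2s'}\Phi(s'))=o(1)$.

(G3) Put $\gamma'=\gamma/(3J_3)$. Join $i\in[J_1]$ to $j\in[J_2]$ if the tube $(i,j,:)$ contains an observed entry. These edges are independent and have probability $\bar s\leqslant J_3s$. Fix a set of $k\leqslant\eta/s$ vertices in $[J_1]$, and let $D_j$ be the number of its edges to $j$. With $\lambda=k\bar s\leqslant J_3\eta<1$,
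\[
\mathbb E\lambda^{-(D_j-1)_+}\leqslant1+\sum_{m\geqslant2}\lambda^{1-m}\frac{\lambda^m}{m!}\leqslant e^\lambda .
\]
Hence $\sum_j(D_j-1)_+>\gamma'dk$ has probability at most $(e(J_3\eta)^{\gamma'})^{dk}$, which is at most $n^{-2k}$ for small $\eta$. So w.h.p.\ every such set has at least $\sum_i(\deg i-\gamma'd)$ distinct neighbors. By Hall's theorem, its vertices can be given disjoint sets of neighbors, with each vertex losing at most $\lceil\gamma'd\rceil$.

The number of tubes at a given vertex with two or more observed entries is binomial with mean $O(ns^2)=o(d)$. W.h.p.\ it is at most $\gamma'd$ at every vertex. Discard these tubes as well.

Given $S$, apply this construction to the horizontal slices represented in $S$. Let $P_i$ consist of the observed positions of row $i$ in the retained tubes. Rows from different slices use different lateral indices. Rows from the same slice see the single observed entry of a retained tube in different block columns. The sets $P_i$ are therefore disjoint, and each row loses at most $J_3(2\gamma'd+1)\leqslant\gamma d$ neighbors.
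\end{proof}

The rest of the proof is deterministic and uses only (G1)--(G3). By the choice of $\gamma$,
\begin{equation}\label{robust}
G(P)\succeq x_\ell x_\ell^T+\tfrac12\kappa sI_r\quad\text{whenever }P\subseteq N_T(\ell)\text{ and }|N_T(\ell)\setminus P|\leqslant2\gamma d .
\end{equation}
By (G1) and Lemma \ref{schur}, for all matrices $P,Q$ of compatible sizes,
\begin{equation}\label{mix}
\|s^{-1}\PO(PQ^T)-PQ^T\|\leqslant Cnd^{-1/2}\|P\|_{2,\infty}\|Q\|_{2,\infty}.
\end{equation}
For a set $E$ of lines, let $\partial E$ be the set of lines with more than $\gamma d$ neighbors in $E$. The subscript $\setminus E$ means that all rows and columns indexed by $E$ are set to zero.

\begin{lemma}\label{core}
\textbf{1.} If $|E|=o(n)$, then $|\partial E|=O(|E|/d)$.

\noindent\textbf{2.} If $Z$ has rank $O(1)$ and $\PO(Z+R)=0$, then $\|Z_{\setminus E}\|_*\leqslant2\|R\|_*$ for some set $E$ of $o(n)$ lines.
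\end{lemma}
\begin{proof}
\textbf{1.} Apply $\mathbf 1_\Omega-s\mathbf 1\mathbf 1^T$ to the indicator vector of the columns in $E$. The result has squared norm $O(d|E|)$, and its coordinate at each row of $\partial E$ is at least $\gamma d/2$.

\noindent\textbf{2.} Apply Lemma \ref{reweight} to $Z$ and $Z^T$ with $\alpha=\sqrt d/(3Cn)$, obtaining $D_1$ and $D_2$. Let $E$ be the set of $O(n/\sqrt d)$ rescaled lines. In a compact SVD $D_1ZD_2=P\Lambda Q^T$, the rows of $P$ and $Q$ have squared norm at most $\alpha$. By \eqref{mix}, $Y=s^{-1}\PO(PQ^T)$ is within $1/3$ of $PQ^T$ in spectral norm. Therefore
\[
\tfrac23\|D_1ZD_2\|_*\leqslant\ip Y{D_1ZD_2}=-\ip{D_1YD_2}R\leqslant\tfrac43\|R\|_* ,
\]
and $Z_{\setminus E}$ is a submatrix of $D_1ZD_2$.
\end{proof}

One further consequence of \eqref{mix} will be used twice. Given a set $E$ of $o(n)$ lines, obtain $U_0,V_0$ from $U,V$ by erasing the lines of $E$ and the $o(n)$ lines with $n\|u_\ell\|^2>d^{1/4}$. We call these the \emph{truncated factors off $E$}. By \eqref{ui} and \eqref{mix}, for $r\times r$ matrices $K$ with $\|K\|\leqslant1$,
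\begin{equation}\label{bulk}
\|U-U_0\|_F+\|V-V_0\|_F=o(1),\qquad\|s^{-1}\PO(U_0KV_0^T)-U_0KV_0^T\|=O(d^{-1/4}).
\end{equation}

\subsection{Global optimality}
We prove that, for large $n$, $M$ is the unique minimizer among all matrices that agree with it on $\Omega$. Suppose otherwise. Then, along a subsequence, there are matrices $X$ with
\begin{equation}\label{contra}
X\neq M,\qquad\PO(X)=\PO(M),\qquad\Psi(X)\leqslant\Psi(M).
\end{equation}
All asymptotic notation below refers to this subsequence. Split the SVD of $X$ as $X=L+R$, where $L$ contains the $r$ leading terms, and put $\rho=\|R\|_*$. For every $Y$ supported on $\Omega$,
\begin{equation}\label{test}
\ip Y{L-M}=-\ip YR,\qquad|\ip YR|\leqslant\|Y\|\rho .
\end{equation}
We will show that the tail $R$ costs $(1-o(1))\rho$, while replacing $M$ by $L$ saves at most $(\vartheta+o(1))\rho$ with $\vartheta<1$. Since $\psi$ may be bounded, $L$ need not be close to $M$ in any norm.

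\begin{lemma}[The tail]\label{tail}
We have $\rho\to0$, $\Psi(R)=(1-o(1))\rho$ and $\ip{UWV^T}R=o(\rho)$. If $W=0$, then $\rho=0$ for large $n$.
\end{lemma}
\begin{proof}
Concavity gives $\psi(x)\geqslant\psi(1)\min(x,1)$. So $X$ is the sum of a matrix of rank $O(1)$ and a matrix of nuclear norm $O(1)$. By Lemma \ref{core}, $\|(X-M)_{\setminus E}\|_*=O(1)$ for a set $E$ of $o(n)$ lines. Let $U_0,V_0$ be the truncated factors off $E$. The matrix $s^{-1}\PO(U_0KV_0^T)$ is orthogonal to $X-M$, so \eqref{bulk} gives $\ip K{U_0^T(X-M)V_0}=o(1)$. Thus
\[
U_0^TXV_0\to\Sigma .
\]
As $U_0,V_0$ are contractions, $\sigma_k(X)\geqslant\sigma_k-o(1)$ for $k\leqslant r$. Together with \eqref{contra}, this gives $\Psi(R)\to0$, and $\Psi(R)=0$ for large $n$ if $W=0$. Since $\psi'(0^+)=1$, the first two assertions follow. We also obtain $\sigma_k(X)\to\sigma_k$ whenever $W_{kk}>0$.

Let $\Pi$ be the coordinate projector onto the indices with $W_{kk}>0$, and let $q$ be its rank. These are the last $q$ indices, and their singular values are strictly smaller than the others. Write $L=U_L\Sigma_LV_L^T$, and consider the contractions $C_1=U_0^TU_L$ and $C_2=V_L^TV_0$. From $C_1\Sigma_LC_2\to\Sigma$ we get $\Sigma_L^{-1}=C_2\Sigma^{-1}C_1+o(1)$.

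Let $\bar C$ be a limit point of $C_2$. Put $K=\Sigma^{-1}\bar C^T\bar C\Sigma^{-1}\preceq\Sigma^{-2}$, and let $\Pi'$ project onto $q$ leading eigenvectors of $K$. Then
\[
\tr(\Pi\Sigma^{-2})\leqslant\tr(\Pi'K)\leqslant\tr(\Pi'\Sigma^{-2}).
\]
Among projectors of rank $q$, only $\Pi$ maximizes the last expression. Hence $\Pi'=\Pi$ and $\tr\Pi(\Sigma^{-2}-K)=0$, so $\|\bar Ce_k\|=1$ whenever $W_{kk}>0$. This means that $(I-V_LV_L^T)VW\to0$. Since $RV_L=0$, we conclude that $\ip{UWV^T}R=o(\rho)$.
\end{proof}

\begin{lemma}[Factorization]\label{factor}
There are a set $E_0$ of $o(n)$ lines and a factorization
\[
L=(U+A)\Sigma(V+B)^T\quad\text{with}\quad\|A_{\setminus E_0}\|_F+\|B_{\setminus E_0}\|_F=O(\rho).
\]
Moreover, $\rho>0$ for large $n$.
\end{lemma}
Write $a_i,b_j$ for the rows of $A,B$, and $a_\ell$ for whichever of them belongs to the line $\ell$.
\begin{proof}
Lemma \ref{core} gives $E_0$ with $\|(L-M)_{\setminus E_0}\|_*\leqslant2\rho$. Put
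\[
\check U=U_{\setminus E_0}(U_{\setminus E_0}^TU_{\setminus E_0})^{-1},\qquad\check V=V_{\setminus E_0}(V_{\setminus E_0}^TV_{\setminus E_0})^{-1}.
\]
These matrices are bounded by \eqref{ui}, and $\check U^TU=\check V^TV=I_r$. So $K=\check U^TL\check V=\Sigma+O(\rho)$ is invertible. As $L$ has rank $r$, we have $L=L\check VK^{-1}\check U^TL$. The choices $U+A=L\check VK^{-1}$ and $V+B=L^T\check U\Sigma^{-1}$ satisfy the stated bound.

Suppose that $\rho=0$. Then $E=\{\ell:a_\ell\neq0\}$ is contained in $E_0$. A row $i$ satisfies $a_i^T\Sigma v_j=0$ for all $j\in N(i)\setminus E$. If $i\notin\partial E$, these $v_j$ span $\R^r$ by \eqref{robust}, so $a_i=0$. The same holds for columns, whence $E\subseteq\partial E$. Lemma \ref{core} then forces $E=\emptyset$. Thus $X=M$, contrary to \eqref{contra}.
\end{proof}

If $W=0$, Lemmas \ref{tail} and \ref{factor} already contradict each other. By (A3), we may now assume $n\mu=o(d^2)$. Define
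\[
\omega=\rho^{1/4}+d^{-1/4},\qquad E=\{\ell:\|a_\ell\|>\omega/\sqrt n\},\qquad F=\partial E .
\]
By Lemma \ref{factor}, $|E|\leqslant|E_0|+O(n\rho^2/\omega^2)=o(n)$. The next lemma shrinks the exceptional set to a size at which (G3) applies.

\begin{lemma}[A smaller exceptional set]\label{small}
There is a set $S\supseteq F$, containing at most $\eta/s$ rows and at most $\eta/s$ columns, such that $\|A_{\setminus S}\|_F+\|B_{\setminus S}\|_F=O(\rho)$.
\end{lemma}
\begin{proof}
Put $E_1=E\cup E_0$, so that $|\partial E_1|=o(1/s)$. Among the rows outside $\partial E_1$, select the $k=\lfloor\eta/(2s)\rfloor$ rows with the largest $\|\Sigma a_i\|$, and let $t$ be the smallest selected value. Select columns in the same way. Let $S$ consist of $\partial E_1$ and the selected lines.

Define a matrix $Z$ with rows $z_i$ as follows. If $i\in\partial E_1$, then $z_i=0$. Otherwise $z_i$ is $\Sigma a_i$, shortened to length $t$ if it is longer. Then
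\[
\|Z\|_{2,\infty}\leqslant\|Z\|_F/\sqrt k=O(\sqrt s)\|Z\|_F .
\]
Let $\tilde V$ consist of the rows of $V+B$ indexed by light columns outside $E_1$, with zeros elsewhere. Its rows $\tilde v_j$ have norm $O(n^{-1/2})$. By \eqref{mix}, the matrix $Y=s^{-1}\PO(Z\tilde V^T)$ has $\|Y\|=O(\|Z\|_F)$.

For $i\notin\partial E_1$, we have $\sum_{j\in N(i)}\tilde v_j\tilde v_j^T\succeq\frac14\kappa sI_r$. Indeed, \eqref{robust} applies, and replacing $v_j$ by $v_j+b_j$ changes the sum by $O(\omega s)$. Since $z_i$ is a multiple of $\Sigma a_i$ by a factor in $[0,1]$, it follows that
\[
\ip Y{A\Sigma(V+B)^T}\geqslant\tfrac14\kappa\|Z\|_F^2 .
\]
On the other hand, $A\Sigma(V+B)^T=(L-M)-U\Sigma B^T$, and $Y$ vanishes on the columns of $E_0$. By \eqref{test} and Lemma \ref{factor}, the left side is $O(\rho\|Z\|_F)$. Hence $\|A_{\setminus S}\Sigma\|_F\leqslant\|Z\|_F=O(\rho)$. The bound for $B$ is symmetric.
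\end{proof}

The errors on $S$ are measured in a different norm. Put
\[
\alpha=\sqrt s\sum_{\ell\in S\setminus F}\|a_\ell\|,\qquad m_S=\sum_{\ell\in S}\|u_\ell\|^2 .
\]
By \eqref{ui}, $m_S\to0$. For each row $i\in S\setminus F$, take the set $P_i$ from (G3), and remove from it the heavy columns and the columns of $E$. The resulting sets are disjoint and satisfy \eqref{robust}. Given vectors $g_i$ with $\|g_i\|\leqslant\sqrt s$, define the \emph{row test matrix} $Y$ by
\[
Y_{ij}=v_j^TG(P_i)^{-1}g_i\qquad(i\in S\setminus F,\ j\in P_i),
\]
with zeros elsewhere. Its rows $y_i$ have disjoint supports, so
\begin{equation}\label{star}
V^Ty_i=g_i,\qquad\|Y\|^2=\max_ig_i^TG(P_i)^{-1}g_i=O(1),\qquad|Y_{ij}|=O(d^{-1/2}).
\end{equation}
Column test matrices are defined in the same way.

\begin{lemma}[The exceptional lines]\label{stars}
We have $\alpha=O(\rho)$ and $s|F|=o(\rho)$. Every row or column test matrix satisfies
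\[
\ip Y{L-M}=\sum_\ell g_\ell^T\Sigma a_\ell+o(\rho).
\]
\end{lemma}
\begin{proof}
Count the lines of $E$ outside $S$, in $S\setminus F$ and in $F$. Lemmas \ref{small} and \ref{core} give
\[
|E|\leqslant O\Big(\frac{n\rho^2}{\omega^2}\Big)+\frac{n\alpha}{\omega\sqrt d}+|F|,\qquad|F|=O(|E|/d).
\]
Consequently,
\begin{equation}\label{count}
s|F|=O(|E|/n)=o(\rho+\alpha).
\end{equation}
For a row test matrix,
\[
\ip Y{L-M}=\sum_ig_i^T\Sigma a_i+\sum_ia_i^T\Sigma B^Ty_i+\ip{Y^TU\Sigma}B .
\]
Each $P_i$ has $O(d)$ elements and avoids $E$. Hence $\|B^Ty_i\|=O(\omega\sqrt s)$, and the second term is $o(\alpha)$.

For the third term, note that $\|Y^TU\|_F=O(\sqrt{m_S})$. By Lemma \ref{small}, the columns outside $S$ therefore contribute $o(\rho)$. Each column of $Y$ has at most one non-zero entry, so each row of $Y^TU$ has norm $O(\sqrt{\mu/d})=o(\sqrt s)$. The columns in $S\setminus F$ thus contribute $o(\alpha)$. A column in $F$ contributes only if it lies outside $E$, and then $\|b_j\|\leqslant\sqrt s$. These columns contribute $o(s|F|)$. With \eqref{count}, we obtain
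\[
\ip Y{L-M}=\sum_ig_i^T\Sigma a_i+o(\rho+\alpha).
\]
Now take $g_\ell=\sqrt s\,\Sigma a_\ell/\|\Sigma a_\ell\|$, with $g_\ell=0$ if $a_\ell=0$, and add the row and column estimates. By \eqref{test}, $\sigma_r\alpha\leqslant O(\rho)+o(\alpha)$. Thus $\alpha=O(\rho)$, and the other assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
Choose $\lambda\to\infty$ with $\lambda m_S\to0$, and put
\[
F'=F\cup\{\ell\in S:\|a_\ell\|>\lambda\sqrt s\},\qquad\Lambda=\sum_{\ell\notin F'}x_\ell^T\Sigma a_\ell .
\]
By Lemma \ref{stars}, $s|F'|\leqslant s|F|+\alpha/\lambda=o(\rho)$.

First, we show that
\begin{equation}\label{lin}
\Lambda\geqslant-\vartheta\rho-o(\rho),\qquad\vartheta=(1+\kappa/2)^{-1/2}<1 .
\end{equation}
Let $Y_*$ be the sum of the row and column test matrices with $g_\ell=x_\ell$ for heavy $\ell\in S\setminus F'$, and $g_\ell=0$ otherwise. The first summand lives on heavy rows and light columns, and the second on light rows and heavy columns. So the norm of their sum is the larger of their norms. By \eqref{robust} and \eqref{star},
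\[
\|Y_*\|^2\leqslant\max_\ell\frac{\|x_\ell\|^2}{\|x_\ell\|^2+\kappa s/2}\leqslant\vartheta^2 .
\]
Light lines have $\|x_\ell\|=o(\sqrt s)$, so those in $S\setminus F'$ contribute $o(\alpha)$ to $\Lambda$. Lemma \ref{stars} therefore gives
\[
\ip{Y_*}{L-M}=\sum_{\ell\in S\setminus F'}x_\ell^T\Sigma a_\ell+o(\rho).
\]
Let $U_0,V_0$ be the truncated factors off $S$, and put $Y_0=s^{-1}\PO(U_0WV_0^T)$. By Lemma \ref{small}, $\|(L-M)_{\setminus S}\|_*=O(\rho)$. Using \eqref{bulk} and expanding the factorization of $L$, we find
\begin{align*}
\ip{Y_0}{L-M}&=\ip W{U_0^T(L-M)V_0}+o(\rho)\\
&=\ip W{U^TA_{\setminus S}\Sigma+\Sigma B_{\setminus S}^TV}+o(\rho)=\sum_{\ell\notin S}x_\ell^T\Sigma a_\ell+o(\rho).
\end{align*}
By \eqref{test}, $\Lambda=-\ip{Y_0+Y_*}R+o(\rho)$. Since $\|Y_0-UWV^T\|\to0$, Lemma \ref{tail} gives $\ip{Y_0}R=o(\rho)$. This proves \eqref{lin}.

Next, we show that
\begin{equation}\label{taylor}
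\Psi(L)\geqslant\Psi(M)+\Lambda-o(\rho).
\end{equation}
For positive semidefinite $r\times r$ matrices $P,Q$, put
\[
f(P,Q)=\Psi(P^{1/2}\Sigma Q^{1/2})=\tr\chi(Q^{1/2}\Sigma P\Sigma Q^{1/2}),\qquad\chi(y)=\psi(\sqrt y).
\]
The function $f$ is non-decreasing in each argument. Its gradient is Lipschitz near $(I_r,I_r)$, by (A1) and because a Lipschitz scalar function of a symmetric matrix is Lipschitz in Frobenius norm.

Erasing the lines of $F'$ from $L$ does not increase $\Psi$. The Gram matrix of the remaining rows of $U+A$ dominates
\[
P_1=I_r-\Delta+\Gamma+\Gamma^T,\qquad\Delta=\sum_{i\in F'}u_iu_i^T,\qquad\Gamma=\sum_{i\notin F'}u_ia_i^T .
\]
We have $\sum_{\ell\in S\setminus F'}\|a_\ell\|^2\leqslant\lambda\alpha$. Hence
\[
\|\Gamma\|\leqslant O(\rho)+\sqrt{m_S\lambda\alpha}=o(\sqrt\rho).
\]
Recall the projector $\Pi$ onto the indices with $W_{kk}>0$. Since $\|\Pi u_i\|=O(\|x_i\|)=O(\sqrt s)$, we have $\Pi\Delta\Pi=O(s|F'|)=o(\rho)$. Also $\Delta\succeq0$ and $\|\Delta\|\leqslant m_S\to0$, so $\Pi\Delta(I_r-\Pi)=o(\sqrt\rho)$. Therefore
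\[
P_0=I_r-(I_r-\Pi)\Delta(I_r-\Pi)
\]
satisfies $P_0\to I_r$ and $P_1-P_0=o(\sqrt\rho)$. Define $Q_0,Q_1$ from the columns in the same way.

The matrices $P_0,Q_0$ are block diagonal and equal the identity on the range of $\Pi$. They move only singular values near which $\psi$ is constant. Hence $f(P_0,Q_0)=\Psi(M)$, and both partial gradients of $f$ at $(P_0,Q_0)$ equal $W\Sigma/2$. Taylor's formula at this point gives
\[
\Psi(L)\geqslant f(P_1,Q_1)=\Psi(M)+\tfrac12\ip{W\Sigma}{P_1-P_0+Q_1-Q_0}+o(\rho)=\Psi(M)+\Lambda+o(\rho),
\]
which is \eqref{taylor}.

Finally, \eqref{lin}, \eqref{taylor} and Lemma \ref{tail} yield
\[
\Psi(X)=\Psi(L)+\Psi(R)\geqslant\Psi(M)+(1-\vartheta-o(1))\rho .
\]
Since $\rho>0$, this contradicts \eqref{contra}. Lemma \ref{graph} completes the proof.
\end{proof}

\section{Explicit thresholds and discussion}
In this section $J_1=J_2=J$. Thus $n=JJ_3$, and the expected number of observed entries is $sJ^2J_3=Jd$. With $(1-\epsilon)J\log J$ entries, w.h.p.\ a non-zero slice is unobserved. It can be rescaled without changing the rank of any Fourier slice, so $J\log J$ is a lower limit for identifying $\mathcal M$ from its rank and the observations.

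\subsection{Random singular vectors}
Fix the non-zero singular values of the Fourier slices of $\mathcal M$. Let their left and right singular vectors be uniformly random orthonormal frames, real at self-conjugate frequencies and complex otherwise. The frames are independent apart from the conjugate symmetry that makes $\mathcal M$ real. For $J_3=1$ this is the random orthogonal model of \cite{CR}.

\begin{theorem}\label{haar}
Let $\psi$ satisfy (A1), and put $w=\psi'(\sigma_r)$. In this model, both conclusions of Theorem \ref{main} hold with the threshold located at
\[
c(w)\,J\log J\ \text{ entries},\qquad c(w)=1+w^2+w\sqrt{1+w^2}.
\]
\end{theorem}
\begin{proof}
The singular vectors of $M$ are Kronecker products of Fourier vectors with the singular vectors of the slices. For each conjugate pair, take $\sqrt2$ times the real and imaginary parts. Represent each frame as $Z(Z^HZ)^{-1/2}$ with $Z$ Gaussian. The row of $\sqrt nU$ for horizontal slice $i$ and block $k$ is then $O_k(I_r+o_{\PP}(1))g_i$. Here the $g_i$ are independent standard Gaussian vectors in $\R^r$, the error does not depend on $i$, and $O_k$ is orthogonal and commutes with $W$.

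Consequently, (A2) holds in probability with Gaussian limits, and $n\mu=O(\log n)$ w.h.p., which gives (A3). Passing to almost surely convergent subsequences, we may apply Theorem \ref{main} conditionally on $\mathcal M$. It remains to compute $s_*$. The case $w=0$ follows from Theorem \ref{prop}, so let $w>0$.

Take $d=C\log n$. By uniform continuity of the rate function, the rows contribute $n^{o(1)}\sum_i\exp(-dH(Wg_i/\sqrt d))$ to $\Phi(s)$, where $H$ is the Gaussian rate function. The same holds for the columns. Since $\|W\|=w$,
\[
\PP(\|Wg_i\|^2\geqslant y^3d)=\exp\big(-y^3d/(2w^2)+o(d)\big).
\]
By Theorem \ref{prop}, the combined exponent is
\[
\min_{0\leqslant y\leqslant1}\Big[1-\frac32y+\frac12y^3+\frac{y^3}{2w^2}\Big]=1-y_0=\frac1{c(w)},\qquad y_0=\frac w{\sqrt{1+w^2}},
\]
and the minimum is attained at $y_0$. Partitioning $[0,1]$ into short intervals shows that the sum over $i$ has expectation $n^{1-C/c(w)+o(1)}$. If $C>c(w)$, then $\Phi(s)\to0$ in probability.

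If $C<c(w)$, the number of indices with $\|Wg_i\|^2\geqslant y_0^3d$ is binomial with mean tending to infinity. W.h.p.\ these indices alone contribute at least $n^{1-C/c(w)-o(1)}\to\infty$. Hence $ns_*/\log n\to c(w)$ in probability.
\end{proof}

\subsection{Coherent tensors}
\begin{theorem}\label{coh}
Let $\psi=\psi_{\tau,p}$. Assume (A1), (A2) and $\mu/s_0\to\infty$.

\noindent\textbf{1.} The threshold sampling rate of TNN is $(1+o(1))\mu$.

\noindent\textbf{2.} If $a>\sigma_1$, or more generally if (A3) holds and $\mu_\psi/s_0\to\infty$, then the threshold rate of MPCP is
\[
(1+o(1))\max_\ell\sum_{k=1}^r\big(1-(\sigma_k/a)^p\big)_+^2\,u_{\ell k}^2 .
\]

\noindent\textbf{3.} If $a<\sigma_r$, then the threshold rate of MPCP is $(1+o(1))s_0$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{main} with part 4 of Theorem \ref{prop}. For TNN, $W=I_r$. For MPCP, $W$ is invertible if $a>\sigma_1$, and $W=0$ if $a<\sigma_r$.
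\end{proof}
For example, let $J_3=1$ and $M=uu^T$, where $u$ is a unit vector with $u_1^2=1/\log J$ and all other coordinates equal. The nuclear norm needs $(1+o(1))J^2/\log J$ entries. MPCP with $a<1$ needs $(1+o(1))J\log J$.

\subsection{Discussion}
Fix a protection level $a>\sigma_r$. The weight $w=1-(\sigma_r/a)^p$ is strictly increasing in $p$ and tends to $0$ with $p$. Hence, in Theorem \ref{haar}, MPCP needs strictly fewer entries than MCP, and MCP strictly fewer than TNN. This agrees with the ordering observed in \cite{ZZ}. Table \ref{tab} evaluates the formula.

\begin{table}[h]
\centering
\caption{The constant $c(w)$ of Theorem \ref{haar} when $\sigma_r=a/10$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
TNN & MCP & $p=0.5$ & $p=0.3$ & $p=0.1$ & $p\to0$\\ \hline
3.414 & 3.021 & 2.296 & 1.806 & 1.252 & 1\\ \hline
\end{tabular}
\end{table}

In part 2 of Theorem \ref{coh}, the threshold is at most $(1+o(1))p^2\log^2(a/\sigma_r)\,\mu$. So for fixed $a>\sigma_1$, the advantage over MCP grows at least in proportion to $p^{-2}$. On the other hand, the threshold depends on $\psi$ only through $W$. MCP therefore also attains the limit $J\log J$ if its protection level is placed below $\sigma_r$. What a small $p$ provides is small weights without such a choice.

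\begin{remark}\label{need}
Assumption (A3) cannot be dropped. Let $J_3=1$, $r=2$ and $W=\operatorname{diag}(0,w)$ with $w>0$. Let all rows of $U$ and $V$ have norm $O(n^{-1/2})$, except for $u_1=(h,n^{-1/2})$ with $h\to0$. Then $ns_*=O(\log n)$.

Suppose that $d\geqslant\log n$, that all degrees are $O(d)$, and that $M$ is a local minimizer. Take $Y$ from \eqref{cert}. The equation $\sum_jY_{1j}v_{j2}=wn^{-1/2}$ forces $|Y_{1j}|\geqslant c/d$ for some $j$. The equation $\sum_iY_{ij}u_{i1}=0$ then forces $|Y_{1j}|h=O(\sqrt{d/n})$. Hence $nh^2=O(d^3)$. For $h=n^{-1/4}$, recovery requires $d$ of order at least $n^{1/6}$, far above $ns_*$.
\end{remark}

\section{Conclusion}
This paper determines the sharp sampling threshold for completion with MPCP, and with general concave penalties, at fixed rank and tube length. Under (A1)--(A3), the true tensor becomes the unique global minimizer at the same sampling rate, to leading order, at which every row and column satisfies the necessary condition \eqref{line}. This gives the constant $2+\sqrt2$ for the nuclear norm and the exact dependence of the MPCP threshold on $p$ and $\tau$. Three questions are not settled here: the threshold when the rank or the tube length grows, the threshold for the weighted sum over all N-tubal orientations, and whether a local method applied to \eqref{model} finds the global minimizer down to $s_*$.

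\begin{thebibliography}{99}\small
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014).
\bibitem{BJ} S. Bhojanapalli, P. Jain, Universal matrix completion, ICML 2014.
\bibitem{CR} E. J. Cand\`es, B. Recht, Exact matrix completion via convex optimization, Found. Comput. Math. 9 (2009).
\bibitem{CT} E. J. Cand\`es, T. Tao, The power of convex relaxation: near-optimal matrix completion, IEEE Trans. Inf. Theory 56 (2010).
\bibitem{Chen} Y. Chen, Incoherence-optimal matrix completion, IEEE Trans. Inf. Theory 61 (2015).
\bibitem{CBSW} Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward, Completing any low-rank matrix, provably, J. Mach. Learn. Res. 16 (2015).
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, ITCS 2015.
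\bibitem{DGM} D. L. Donoho, M. Gavish, A. Montanari, The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising, Proc. Natl. Acad. Sci. 110 (2013).
\bibitem{Feldman} J. Feldman, T. Malkin, R. A. Servedio, C. Stein, M. J. Wainwright, LP decoding corrects a constant fraction of errors, IEEE Trans. Inf. Theory 53 (2007).
\bibitem{Gui} H. Gui, J. Han, Q. Gu, Towards faster rates and oracle property for low-rank matrix estimation, ICML 2016.
\bibitem{HT} H. Hamaguchi, S. Tanigawa, Sample complexity of low-rank tensor recovery from uniformly random entries, preprint, 2024.
\bibitem{Hariri} E. Hariri, Optimal matrix completion, arXiv:2611.40571.
\bibitem{Kelner} J. A. Kelner, J. Li, A. Liu, A. Sidford, K. Tian, Matrix completion in almost-verification time, arXiv:2308.03661.
\bibitem{KM} M. E. Kilmer, C. D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011).
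\bibitem{KV} C. K\"ummerle, C. Mayrink Verdun, A scalable second order method for ill-conditioned matrix completion from few samples, ICML 2021.
\bibitem{LR} J. Lei, A. Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Statist. 43 (2015).
\bibitem{Lewis} A. S. Lewis, The convex analysis of unitarily invariant matrix functions, J. Convex Anal. 2 (1995).
\bibitem{OSN} Optimal sampling and nonconvex recovery for matrix completion, arXiv:2612.47139.
\bibitem{RG} E. Romanov, M. Gavish, Near-optimal matrix recovery from random linear measurements, Proc. Natl. Acad. Sci. 115 (2018).
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou, Achieving order-optimal matrix completion via nuclear norm minimization, arXiv:2612.05894.
\bibitem{MCP} C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010).
\bibitem{ZZ} H. Zhang, B. Zheng, A novel non-convex minimax $p$-th order concave penalty function approach to low-rank tensor completion, arXiv:2502.19979.
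\bibitem{ZA} Z. Zhang, S. Aeron, Exact tensor completion using t-SVD, IEEE Trans. Signal Process. 65 (2017).
\bibitem{Zheng} Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, T.-X. Jiang, T.-Y. Ji, T.-H. Ma, Tensor N-tubal rank and its convex relaxation for low-rank tensor recovery, Inform. Sci. 532 (2020).
\end{thebibliography}
\end{document}
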